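# A Sharp Noise Threshold for Implicit Bayesian Inference in Differentially Private In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise implicit Bayesian inference tolerates in Differentially Private In-Context Learning (DP-ICL). Yamasaki et al. (2025) gave a sufficient condition for inferring the ground-truth concept from noisy demonstrations of length $T$. Its noise error is quadratic in $T$ and at least linear in the noise level $\sigma$. Under the same assumptions, we prove an almost-sure guarantee whose threshold tends to the noise-free one as $\sigma\to0$. When the competing concept is as regular as the ground truth, we also remove the delimiter constant: a per-token divergence of order $\sigma^2|\mathcal V|/c_6+1/T^2$ suffices. Here $\mathcal V$ is the vocabulary, and every token has probability at least $c_6$ in some hidden state. A three-state example shows that both terms are necessary.

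## 1. Introduction

In In-Context Learning (ICL), a Large Language Model (LLM) answers a query after reading a few demonstrations (Brown et al., 2020). When these contain private records, they can be replaced by synthetic demonstrations that satisfy Differential Privacy (DP). Tang et al. (2024) produce such demonstrations by perturbing next-token probabilities with Gaussian noise. The question is how much noise can be added before the demonstrations stop identifying the task.

Xie et al. (2022) model ICL as Bayesian inference over concepts, each of which is a Hidden Markov Model (HMM). They show that the true concept defeats a competitor once their divergence exceeds a constant caused by the delimiters. Yamasaki et al. (2025) carry this result over to DP-ICL, and theirs is the strongest guarantee we know for this model. Their threshold contains a noise error of order $T^2G(\sigma)\log|\mathcal V|$, where $G$ bounds the distortion of one token. The divergence typically grows only linearly in $T$. At any fixed noise level, their condition therefore fails for long demonstrations, and the delimiter constant excludes short ones.

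We show that both restrictions are largely due to the analysis. The key fact is that the fluctuations of a log-likelihood ratio are controlled by its own mean. A competitor that is hard to distinguish also gains little from a perturbation of the prompt. Our contributions are the following.

**Second-order analysis of DP-ICL (Section 3):** Theorem 2 keeps the assumptions and the divergence of Yamasaki et al. It reduces the noise error, removes their additional constant, and gives almost-sure convergence with a finite-sample bound. It also covers noisy tokens that are fed back into generation, a case they left open.

**Sharp threshold (Section 4):** For regular competitors, Theorem 3 replaces the entire threshold by $O(\sigma^2|\mathcal V|/c_6+1/T^2)$ per token. This improves the dependence on $T$ even without noise. Theorem 4 gives a matching lower bound.

## 2. Preliminaries

Section 2.1 defines the noise mechanism, and Section 2.2 recalls the Bayesian model and its existing guarantees.

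### 2.1. DP-ICL

We use the idealized mechanism of Yamasaki et al. For a probability vector $p$ on $\mathcal V$, let

$$\Phi_\sigma(p)_v=\mathbb E\left[\frac{(p_v+\zeta_v)_+}{\sum_{u}(p_u+\zeta_u)_+}\right],\qquad \zeta\sim\mathcal N(0,\sigma^2I).$$

If the denominator vanishes, the ratio is set to $1/|\mathcal V|$. Thus $\Phi_\sigma(p)$ is the law of a token sampled after adding noise, clipping and normalizing.

### 2.2. Bayesian analysis of ICL

**Problem setting.** A concept $\theta$ has a transition matrix $A_\theta$ and a start law $\pi_\theta$ on a finite state set $\mathcal H$. All concepts share the emission law $B(\cdot|h)$. A clean demonstration $O\sim p_{\rm prompt}$ consists of $T\ge2$ tokens from the HMM with transitions $A:=A_{\theta^*}$ and an arbitrary start law $\pi_0$. Noise can enter in two ways.

- **Emission noise**, the model of Yamasaki et al., replaces $B(\cdot|h)$ by $\tilde B(\cdot|h)=\Phi_\sigma(B(\cdot|h))$.
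- **Feedback noise** draws $\tilde o_t$ from $\Phi_\sigma(p_{\rm prompt}(\cdot|\tilde o_{1:t-1}))$. If $p_{\rm prompt}(\tilde o_1)=0$, we take $\pi_0$ as the conditional law of the first hidden state.

The prompt $\tilde S_n$ contains $n$ independent noisy demonstrations, each followed by the token $o^{\rm delim}$. The query is a fixed-length prefix of an independent clean demonstration. Define

$$\tilde r_n(\theta)=\frac1n\log\frac{p(\tilde S_n,x_{\rm query}|\theta)}{p(\tilde S_n,x_{\rm query}|\theta^*)},\qquad \Delta=\mathbb E_{O\sim p_{\rm prompt}}\left[\log\frac{p(O|\theta^*)}{p(O|\theta)}\right].$$

For a finite concept set, the posterior concentrates on $\theta^*$ exactly when $e^{n\tilde r_n(\theta)}\to0$ for all $\theta\ne\theta^*$. Assumptions 1–4 are listed in Appendix C.1. Their two most important constants satisfy $A(h,h')\ge c_5$ and $\max_hB(v|h)\ge c_6$.

**Existing guarantees.** The delimiter constant enters earlier work only through the inequality

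$$\frac{p(S_n|\theta)}{p(S_n|\theta^*)}\le e^{nC^{\rm delim}}\prod_{i=1}^n\frac{p(O_i|\theta)}{p(O_i|\theta^*)}\tag{1}$$

for all prompts $S_n$ formed from strings $O_1,\dots,O_n\in\mathcal V^T$. We let $C^{\rm delim}\ge0$ be any constant for which (1) holds. Lemma 6 supplies one. Without noise, $\Delta>C^{\rm delim}$ suffices (Xie et al., 2022). We quote the noisy counterpart for comparison only.

**Theorem 1** (Yamasaki et al., 2025, Theorem 2). *Under Assumptions 1–4 and emission noise, $e^{n\tilde r_n(\theta)}\to0$ with probability $(1-\gamma)(1-\gamma')$ provided that*

$$\Delta>C^{\rm delim}+\hat C+\Omega\big(T^2G(\sigma)\log|\mathcal V|\big)+\Omega\Big(T\sqrt{\tfrac1n\log\tfrac2{\min(\gamma,\gamma')}}\Big).$$

Here $\hat C=2\log(1/c_8)$, and $G(\sigma)$ bounds the total variation distance between $\tilde B(\cdot|h)$ and $B(\cdot|h)$. Their explicit formula for $G$ contains $-\mathbb E\log(p_v+\zeta_v)_+=\infty$, so it equals $1$ for every $\sigma>0$. We therefore compare with the best valid $G$. By Lemma 2, even this is at least $\sigma|\mathcal V|/10$ when $\sigma|\mathcal V|\le1/4$.

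## 3. Second-order Bayesian analysis of DP-ICL

Our bound depends on (i) the strength of the noise and (ii) the memory of the competing concept.

**(i) Strength of the noise.** Put

$$\nu=\frac{48\,\sigma^2|\mathcal V|}{c_5^3c_6},\qquad \kappa=T\nu .$$

Lemma 3 shows that each token after the first costs at most $\nu$ in order-two Rényi divergence, even though $B$ has zero entries.

**(ii) Memory of the competitor.** Let $\sigma>0$. If $p(O|\theta)=0$ for some $O\in\mathcal V^T$, that string almost surely occurs as a noisy demonstration, and (1) eliminates $\theta$. We may thus assume that all these likelihoods are positive. For strings $u,w$, write

$$\ell(u)=\log\frac{p(u|\theta^*)}{p(u|\theta)},\qquad \ell(w|u)=\ell(uw)-\ell(u).$$

Over strings of total length at most $T$, let

$$L=\max_{u,\;v\in\mathcal V}|\ell(v|u)|,\qquad M=\max_{|u|=|u'|,\;w}|\ell(w|u)-\ell(w|u')|.$$

With $a=\log(1/c_5)$ and $\rho=|\mathcal H|c_5\le1$, define

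$$\Lambda=2+3a+2M+5L/\rho .$$

We always have $M\le2TL$. We call $\theta$ **regular** if all transition and start probabilities of both $\theta$ and $\theta^*$ are at least $c_5$. If every concept in a finite family may serve as the ground truth, Assumption 4 gives regularity after decreasing $c_5$. For regular $\theta$, Lemma 4 gives

$$\Lambda\le\Lambda_*:=15a/\rho,$$

which depends on neither $T$ nor $|\mathcal V|$.

The following lemma is our main tool. Its variance term is proportional to the divergence, and the sequence length does not appear.

**Lemma 1** (Self-bounding likelihood ratio). *Let $P,Q$ be positive laws on $\mathcal V^N$. Put $X=\log(P/Q)$ and $D=\mathbb E_PX$. Suppose that $\log\frac{P(v|u)}{Q(v|u)}\le b$ for all prefixes $u$ and tokens $v$. For $u\in\mathcal V^t$, let $V_t(u)$ be the KL divergence from $P$ to $Q$ of the remaining $N-t$ tokens given $u$. Suppose that $\max V_t-\min V_t\le\Gamma$ for every $t$. Then, for $\Lambda_0\ge2+b+2\Gamma$ and $\lambda\in[0,1]$,*

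$$\log\mathbb E_Pe^{-\lambda X}\le-\lambda D+\lambda^2\Lambda_0D .$$

A change of measure from clean to noisy demonstrations then gives our first result.

**Theorem 2** (Distinguishability under noise). *Suppose Assumptions 1–4 hold, with either emission noise or feedback noise. Then $e^{n\tilde r_n(\theta)}\to0$ almost surely, and exponentially fast, if*

$$\Delta>C^{\rm delim}+\underbrace{4\sqrt{\Lambda(C^{\rm delim}+2\Lambda)\kappa}+18\Lambda\kappa}_{\text{Noise error}} .\tag{2}$$

*Moreover, fix $n\ge1$ and $\gamma\in(0,1)$, and put $\kappa_n=\kappa+\frac2n\log\frac1\gamma$. Whether or not (2) holds, with probability at least $1-\gamma$,*

$$\tilde r_n(\theta)\le C^{\rm delim}-\Delta+4\sqrt{\Lambda(\Delta+2\Lambda)\kappa_n}+2\kappa_n+\frac an .\tag{3}$$

The proofs are in Appendix C. As $\sigma\to0$, condition (2) becomes $\Delta>C^{\rm delim}$, so $\hat C$ is unnecessary. The estimation error enters (3) as an increase of $\kappa$ by $\frac2n\log\frac1\gamma$.

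Table 1 compares the orders. It treats $c_5$, $L$, $C^{\rm delim}$ and the confidence level as constants. It takes $c_6\asymp1/|\mathcal V|$, the largest possible order, and writes $\tau=\sigma|\mathcal V|\le1/4$.

*Table 1: Terms of the threshold for one demonstration. The last row is a threshold for $T\,d(\theta)$, defined in Section 4.*

| Result | Noise-free term | Noise error | Estimation error |
|---|---|---|---|
| Theorem 1, best valid $G$ | $C^{\rm delim}+\hat C$ | $T^2\tau\log\lvert\mathcal V\rvert$ | $T/\sqrt n$ |
| Theorem 2, any $\theta$ | $C^{\rm delim}$ | $T^{3/2}\tau+T^2\tau^2$ | $T/\sqrt n$ |
| Theorem 2, regular $\theta$ | $C^{\rm delim}$ | $\sqrt T\,\tau+T\tau^2$ | $1/\sqrt n$ |
| Theorems 3–4, regular $\theta$ | $\Theta(1/T)$ | $\Theta(T\tau^2)$ | asymptotic |

## 4. Sharp threshold for regular concepts

Section 4.1 removes the delimiter constant, and Section 4.2 shows that the remaining terms are unavoidable.

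### 4.1. Removing the delimiter constant

Inequality (1) charges a constant for every delimiter. A time-homogeneous competitor, however, cannot adapt to the boundaries without paying at all other positions. To use this, we view the prompt from a uniformly random position and treat the boundary as one more weak perturbation.

For regular $\theta$, define the per-token divergence

$$d(\theta)=\lim_{t\to\infty}\tfrac1t\,\mathbb E\,\ell(o_{1:t}),$$

where the tokens follow the stationary clean $\theta^*$-HMM. Lemma 5 shows that the limit exists and that $|\Delta-Td(\theta)|\le\Lambda_*+2/c_5^2$.

**Theorem 3** (Sufficient divergence). *Suppose Assumptions 1–4 hold with emission noise of level $\sigma\ge0$, and let $\theta$ be regular. Put $C_*=50\Lambda_*/c_5^6$. If*

$$d(\theta)>C_*\left(\frac{\sigma^2|\mathcal V|}{c_6}+\frac1{T^2}\right),\tag{4}$$

*then $\tilde r_n(\theta)$ converges almost surely to a negative constant.*

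### 4.2. Matching lower bound

**Theorem 4** (Necessary divergence). *Let $T\ge2$, $|\mathcal V|\ge3$, $0<c_6\le1/(8|\mathcal V|)$ and $0\le\sigma\le c_6/20$. There is a three-state model satisfying Assumptions 1–4 with $c_5=1/6$, and a regular $\theta$, such that*

$$d(\theta)\ge\frac1{510}\left(\frac{\sigma^2|\mathcal V|}{c_6}+\frac1{T^2}\right),$$

*and yet $e^{n\tilde r_n(\theta)}\to\infty$ almost surely under emission noise.*

Both proofs are in Appendix D. To interpret them, take $c_6\asymp1/|\mathcal V|$ and $\Delta\approx Td$. Theorem 1 requires

$$T\gtrsim 1/d\qquad\text{and}\qquad \sigma\lesssim \frac{d}{T|\mathcal V|\log|\mathcal V|}.$$

The correct worst-case requirements are

$$T\gtrsim1/\sqrt d\qquad\text{and}\qquad\sigma\lesssim\frac{\sqrt d}{|\mathcal V|}.$$

Long demonstrations therefore do not reduce the tolerable noise. In this model, the tolerable noise is inversely proportional to the vocabulary size, which quantifies the benefit of small vocabularies observed by Tang et al.

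## 5. Conclusion

We strengthened the distinguishability theorem for DP-ICL under its original assumptions and extended it to feedback noise. For regular concepts, we identified the worst-case threshold up to constant factors. The noise level and the boundary frequency $1/T$ both enter it quadratically.

## Impact statement

These results concern utility and leave privacy guarantees unchanged. The noise level must still be calibrated to the total number of released tokens.

## A. Limitations and future work

First, sharpness is a worst-case statement over regular models, in the parameter range of Theorem 4. We have not optimized the powers of $c_5$, which matter for large state spaces because $c_5\le1/|\mathcal H|$.

Second, we do not claim that Theorem 2 is tight for irregular competitors, and we prove Theorem 3 only for emission noise.

Third, like Theorem 1, our results concern sampling from $\Phi_\sigma$. They do not cover noisy argmax decoding or context-dependent vocabulary truncation.

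## B. Related works

**(i) Theory of ICL with perturbed prompts.** The model is due to Xie et al. (2022) and Yamasaki et al. (2025). Zhang et al. (2023) treat wrong input–output mappings under a constant separation condition. Tong et al. (2026) treat corrupted instructions with conditionally independent demonstrations. Romijnders et al. (2026) analyze private aggregation of predictions.

**(ii) Misspecified HMMs.** Douc & Moulines (2012) and Lehéricy (2018) show that likelihood methods select the best approximation in KL rate. Our question is when the noise changes which concept is best. The forgetting argument in Lemma 5 is standard (Douc et al., 2004). Vernet (2015) bounds variances of HMM log-likelihood ratios. Fuh et al. (2021) study Rényi rates, and Abraham et al. (2021) bound KL divergences between nearby two-state HMMs.

**(iii) Proof techniques.** The one-token step of Lemma 1 is a classical type of divergence comparison (see Wong & Shen, 1995). Its lower-tail bound is in the spirit of Janson (1990), and controlling a value function by its span is familiar from reinforcement learning (Bartlett & Tewari, 2009). Averaging over the boundary position uses the second-moment method of signal detection (Ingster & Suslina, 2003).

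## C. Proofs for Section 3

Throughout, $K=|\mathcal V|\ge2$.

### C.1. Assumptions

These are the assumptions of Yamasaki et al., with weak inequalities allowed. All constants are positive.

**Assumption 1.** The states in a set $\mathcal D\subset\mathcal H$ always emit $o^{\rm delim}$, and no other state emits it.

**Assumption 2.** For $\bar h\in\mathcal D$ and all $h$, we have $A(h,\bar h)\ge c_1$, and $A_\theta(h,\bar h)\le c_2$ for $\theta\ne\theta^*$. Also $\pi_\theta(\bar h)\in[c_3,c_4]$.

**Assumption 3.** $\theta^*$ belongs to the concept set.

**Assumption 4.** $A(h,h')\ge c_5$, $\pi_{\theta^*}(h)\ge c_8$, and $\max_hB(v|h)\ge c_6$ for every $v$. The prior is bounded and has full support.

They imply $|\mathcal H|\ge2$, so $c_5\le1/2$ and $3a\ge2$.

### C.2. Technical tools

We use two standard inequalities (Boucheron et al., 2013).

- **Hoeffding's lemma.** If $|Z|\le z$, then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2z^2/2$ for all real $\lambda$.
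- **Change of measure.** For laws $R,P$ and a real function $f$ on a finite set, $\mathbb E_Rf\le D_{\rm KL}(R\|P)+\log\mathbb E_Pe^f$.

We also use the following observation.

**(F)** After any nonempty prefix of an HMM with transitions $A$, the law of the next hidden state is a mixture of rows of $A$. Its entries therefore lie in $[c_5,1]$. Two such laws give any continuation probabilities that agree within a factor $1/c_5$. With clean emissions, each next token has probability at least $c_5c_6$. In particular, $Kc_5c_6\le1$.

### C.3. Proof of Lemma 1

If $\lambda\ge1/\Lambda_0$, the claim follows from $\mathbb E(Q/P)^\lambda\le1$. Assume $0<\lambda<1/\Lambda_0$.

Let $x_t=\log\frac{P(o_t|o_{<t})}{Q(o_t|o_{<t})}$. Write $\mathbb E_{t-1}$ for expectation under $P$ given $o_{<t}$, and put $k_t=\mathbb E_{t-1}x_t\ge0$. Then

$$V_{t-1}=k_t+\mathbb E_{t-1}V_t,\qquad V_0=D,\qquad V_N=0 .$$

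**Step 1: a lower-tail bound.** We claim that, for $\mu\ge0$ and $\beta=\mu/(1+\mu\Gamma)$,

$$\mathbb Ee^{-\mu\sum_tk_t}\le e^{-\beta D}.\tag{5}$$

Let $g_t=\min V_{t-1}-\min V_t$. The recursion gives $g_t\ge0$, and $\sum_tg_t=D$. Put $Y_t=1-\beta(V_t-\min V_t)$. Then $\frac1{1+\mu\Gamma}\le Y_t\le1$ and $Y_0=Y_N=1$. Hence

$$\mathbb E_{t-1}Y_t=Y_{t-1}+\beta k_t-\beta g_t\le Y_{t-1}(1+\mu k_t-\beta g_t)\le Y_{t-1}e^{\mu k_t-\beta g_t}.$$

So $Y_t\exp\sum_{i\le t}(\beta g_i-\mu k_i)$ is a supermartingale, which proves (5).

**Step 2: one token.** Let $\psi(y)=e^{-y}-1+y$, $c=1+b/2$ and $s=2\lambda$, so that $s\le1/c\le1$. We claim that $\psi(sy)\le cs^2\psi(y)$ for all $y\le b$.

For $y\le0$, this follows from the power series. For $y\ge0$, use $\psi(sy)\le s^2y^2/2$ and $\psi(y)\ge y^2/(2+y)$. The last inequality is equivalent to $(2+y)e^{-y}-2+y\ge0$, whose left side vanishes at zero and is nondecreasing.

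Since $\mathbb E_{t-1}\psi(x_t)=k_t$, we obtain

$$m_t:=\mathbb E_{t-1}e^{-sx_t}\le1-sk_t+cs^2k_t\le e^{-\mu k_t},\qquad \mu=s(1-cs).$$

**Step 3: combination.** The product $\prod_te^{-sx_t}/m_t$ has mean one. By Cauchy–Schwarz and (5),

$$\mathbb Ee^{-\lambda X}\le\Big(\mathbb E\prod_tm_t\Big)^{1/2}\le e^{-\beta D/2}.$$

Finally, $\beta\ge s(1-cs)/(1+s\Gamma)\ge s(1-cs-s\Gamma)\ge2\lambda(1-\lambda\Lambda_0)$. ∎

### C.4. Proof of Theorem 2

We use Lemmas 2–4, proved below. Let $R$ be the law of one noisy demonstration, and write $P_*=p(\cdot|\theta^*)$ and $Q=p(\cdot|\theta)$.

**Step 1: a reference law.** The first noisy token may be impossible under $p_{\rm prompt}$, so we treat it separately. Define $P^\circ$ by drawing $(h_1,o_1)$ as follows and then continuing with $A$ and clean emissions.

- For emission noise, draw $h_1\sim\pi_0$ and $o_1\sim\tilde B(\cdot|h_1)$.
- For feedback noise, draw $o_1$ from its noisy law, and $h_1$ from its clean conditional law given $o_1$, with the convention of Section 2.2.

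Let $\eta\le1$ be the total variation distance between this law of $(h_1,o_1)$ and the clean one. Lemma 2 and $Kc_5c_6\le1$ give

$$\eta\le1.7\sigma K\le\sqrt\kappa/2.$$

The laws $R$ and $P^\circ$ agree on the first token, and

$$\mathbb E_{P^\circ}(R/P^\circ)^2\le e^{\kappa}.\tag{6}$$

For emission noise, (6) follows from Lemma 3(b), conditionally on $o_1$. For feedback noise, the next-token laws satisfy $R(\cdot|u)=\Phi_\sigma(P^\circ(\cdot|u))$ for nonempty $u$. By (F), Lemma 3(a) applies at each such step, and iterated conditioning gives (6).

Let $\Delta^\circ=\mathbb E_{P^\circ}\ell(O)$. With $F_1$ as in Lemma 4, both $\Delta$ and $\Delta^\circ$ are expectations of

$$\ell(o_1)+\sum_hA(h_1,h)F_1(o_1,h).$$

The values of this function lie in an interval of length $2L+M+2L/\rho\le\Lambda$. Thus $|\Delta^\circ-\Delta|\le\eta\Lambda$.

**Step 2: an exponential moment.** Let $Q^\circ(O)=P^\circ(o_1)Q(o_{2:T}|o_1)$. Write $\ell(O)=X+Z$, where

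$$X=\log\frac{P^\circ(O)}{Q^\circ(O)},\qquad Z=\ell(o_1)+\log\frac{P_*(o_{2:T}|o_1)}{P^\circ(o_{2:T}|o_1)} .$$

By (F), $|Z|\le L+a\le\Lambda/3$. Also by (F), the one-token log ratios of $P^\circ$ to $Q^\circ$ are at most $b=L+a$. For nonempty $u$ with continuation $w$,

$$V_t(u)=\mathbb E_{P^\circ}[\ell(w|u)\mid u]+\mathbb E_{P^\circ}\Big[\log\frac{P^\circ(w|u)}{P_*(w|u)}\,\Big|\,u\Big].$$

The first term is an average of values of $F_t$. The second is a KL divergence and lies in $[0,a]$ by (F). Lemma 1 therefore applies with $\Gamma=M+2L/\rho+a$ and $\Lambda_0=\Lambda$.

Put $D=\mathbb E_{P^\circ}X$ and $H=\Delta+2\Lambda$. Then

$$0\le D\le\Delta^\circ+\Lambda/3\le H-2\Lambda/3 .$$

For $0<\lambda\le1/4$, apply Hölder's inequality under $P^\circ$, with exponents $2,4,4$, to the product $(R/P^\circ)e^{-\lambda X}e^{-\lambda Z}$. By (6), Lemma 1 and Hoeffding's lemma,

$$\log\mathbb E_Re^{-\lambda\ell}\le\frac\kappa2-\lambda\Delta^\circ+4\lambda^2\Lambda D+\frac29\lambda^2\Lambda^2\le\frac\kappa2-\lambda(\Delta-\eta\Lambda)+4\lambda^2\Lambda H.\tag{7}$$

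**Step 3: the whole prompt.** By (F), the query law is at most $p(\cdot|\tilde S_n,\theta^*)/c_5$. Whenever $p(\tilde S_n|\theta)>0$, the ratio $p(x_{\rm query}|\tilde S_n,\theta)/p(x_{\rm query}|\tilde S_n,\theta^*)$ thus has conditional mean at most $e^a$. By Jensen's inequality, its $\lambda$-th power has conditional mean at most $e^{\lambda a}$. Together with (1) and independence, this gives

$$\mathbb Ee^{\lambda n\tilde r_n}\le e^{\lambda a+\lambda nC^{\rm delim}}\big(\mathbb E_Re^{-\lambda\ell}\big)^n.$$

By (7) and Markov's inequality, with probability at least $1-\gamma$,

$$\tilde r_n\le C^{\rm delim}-\Delta+\frac an+\eta\Lambda+4\lambda\Lambda H+\frac{\kappa_n}{2\lambda}.$$

Choose $\lambda=\min\{1/4,\sqrt{\kappa_n/(8\Lambda H)}\}$. In either case, the last two terms sum to at most $\sqrt{8\Lambda H\kappa_n}+2\kappa_n$. Since $\Lambda\le3H/2$, we also have $\eta\Lambda\le\sqrt{\Lambda H\kappa_n}$. This proves (3).

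Taking $\gamma=(n+1)^{-2}$ and applying the Borel–Cantelli lemma gives, almost surely,

$$\limsup_n\tilde r_n\le C^{\rm delim}-\Delta+4\sqrt{\Lambda H\kappa}+2\kappa .$$

Put $y=\sqrt H$, $y_0=\sqrt{C^{\rm delim}+2\Lambda}$ and $k=\sqrt{\Lambda\kappa}$. As $\Lambda\ge2$, the right side is at most $y_0^2-y^2+4ky+k^2$. This is negative when $y>2k+\sqrt{y_0^2+5k^2}$. The square of the last expression is at most $y_0^2+4ky_0+18k^2$, so (2) suffices. ∎

### C.5. Lemmas on the noise

**Lemma 2** (One noisy token). *For every probability vector $p$ and token $v$,*

$$(1-0.4\sigma K)p_v-3\sigma\le\Phi_\sigma(p)_v\le p_v+3\sigma,\tag{8}$$

$$\Phi_\sigma(p)_v\ge\frac{\max\{p_v,\sigma/\sqrt{2\pi}\}}{1+0.4\sigma K}-\sigma^2 .\tag{9}$$

*Consequently $d_{\rm TV}(\Phi_\sigma(p),p)\le1.7\sigma K$. If $p$ is a point mass, as it is in a delimiter state, and $\sigma K\le1/4$, this distance is at least $\sigma K/10$.*

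*Proof.* The case $\sigma=0$ is immediate. Let $Y_v=(p_v+\zeta_v)_+$, $y_v=\mathbb EY_v$, $S=\sum_vY_v$ and $s=\mathbb ES$. Then $\operatorname{Var}Y_v\le\sigma^2$, and

$$\max\{p_v,\sigma/\sqrt{2\pi}\}\le y_v\le p_v+\sigma/\sqrt{2\pi}.$$

Summing gives $\max\{1,\sigma K/\sqrt{2\pi}\}\le s\le1+0.4\sigma K$.

Let $\hat p$ be the normalized random vector, and put $W=1-S/s$. Since $\hat p_vS=Y_v$, even when $S=0$,

$$\hat p_v=Y_v/s+\hat p_vW=Y_v/s+Y_vW/s+\hat p_vW^2 .$$

The $Y_v$ are independent, so

$$\Phi_\sigma(p)_v=y_v/s-\operatorname{Var}(Y_v)/s^2+\mathbb E[\hat p_vW^2].$$

This gives (9). The last two terms have opposite signs, and each has magnitude at most $\sigma^2K/s^2\le\sqrt{2\pi}\,\sigma$. Hence $|\Phi_\sigma(p)_v-p_v/s|\le3\sigma$, which gives (8).

Summing (8) gives the upper bound on the distance. For a point mass with $\sigma K\le1/4$, (9) assigns at least $0.23\sigma$ to each of the other $K-1\ge K/2$ tokens. ∎

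**Lemma 3** (Quadratic cost of noise). *Let $p_0=c_5^3c_6/4$.*

*(a) Let $q=\sum_iw_ip^{(i)}$ be a mixture of probability vectors with $\min_vq_v\ge p_0$. Let $\tilde q=\sum_iw_i\Phi_\sigma(p^{(i)})$. Then $\sum_v\tilde q_v^2/q_v\le1+\nu$.*

*(b) Start a chain with transitions $A$ from any law of $h_0$. Let $P$ and $\tilde P$ be the laws of the tokens emitted by $h_1,\dots,h_t$ under $B$ and $\tilde B$. Then $\sum_o\tilde P(o)^2/P(o)\le e^{t\nu}$.*

*Proof.* (a) By (8), $|\tilde q_v-q_v|\le0.4\sigma Kq_v+3\sigma$. Minkowski's inequality and $Kp_0\le1$ give

$$\Big(\sum_v\frac{(\tilde q_v-q_v)^2}{q_v}\Big)^{1/2}\le0.4\sigma K+3\sigma\sqrt{K/p_0}\le3.4\sigma\sqrt{K/p_0}\le\sqrt\nu .$$

(b) Conditioning on the hidden states would expose the zeros of $B$. We instead split each transition in two and condition on the midpoints. Let $J$ have all entries $1/|\mathcal H|$, put $\beta=c_5/2$, and define

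$$A_1=(1-\beta)I+\beta J,\qquad A_2=\frac{A-\beta JA}{1-\beta}.$$

These matrices are stochastic, with entries at least $c_5^2/2$ and $c_5/2$ respectively. Since $J^2=J$, we have $A_1A_2=A$.

Generate $h_0,z_0,h_1,z_1,\dots,h_t,z_t$ by alternating $A_1$ and $A_2$. Given $z=(z_0,\dots,z_t)$, the states $h_1,\dots,h_t$ are independent, with laws

$$w_i(h)=\frac{A_2(z_{i-1},h)A_1(h,z_i)}{(A_2A_1)(z_{i-1},z_i)}\ge\frac{c_5^3}4 .$$

The tokens are therefore conditionally independent, and (a) applies to each. So $\sum_o\tilde P(o|z)^2/P(o|z)\le(1+\nu)^t$. The law of $z$ is the same in both models, and $(x,y)\mapsto x^2/y$ is convex. Averaging over $z$ finishes the proof. ∎

### C.6. Lemmas on the likelihood ratio

**Lemma 4** (Bounded span). *Fix a horizon $N$, and define $L,M$ over strings of length at most $N$. For $u\in\mathcal V^t$, let $F_t(u,h)=\mathbb E\,\ell(w|u)$, where $w$ consists of $N-t$ clean tokens generated with transitions $A$ from first state $h$. Then*

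$$\max F_t-\min F_t\le M+2L/\rho .$$

*If $\theta$ is regular, then $L\le a$ and $M\le2a$ for every horizon, and $\Lambda\le\Lambda_*$.*

*Proof.* Each row of $A$ dominates $\rho$ times the uniform law. Two hidden chains can thus be coupled to meet with probability at least $\rho$ at each step, and to share all states and tokens afterwards. The expected number of tokens before they meet is at most $1/\rho$. Each such token contributes at most $2L$ to $|\ell(w|u)-\ell(w'|u')|$. The common suffix contributes at most $M$.

For regular $\theta$, the next hidden state has a law with entries in $[c_5,1]$ under both concepts, after any prefix. The emissions are shared, so $L\le a$. The argument of (F), applied to each concept, gives $M\le2a$. Hence $\Lambda\le2+7a+5a/\rho\le15a/\rho$. ∎

**Lemma 5** (Forgetting). *Let $\theta$ be regular. For any two-sided token sequence, the limit $\xi_t=\lim_j\ell(o_t|o_{t-j:t-1})$ exists, and for $j\ge0$,*

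$$|\xi_t-\ell(o_t|o_{t-j:t-1})|\le2(1-c_5)^j/c_5 .$$

*Under the stationary clean $\theta^*$-HMM, $d(\theta)=\mathbb E\xi_t$. Moreover, $|\Delta-Td(\theta)|\le\Lambda_*+2/c_5^2$.*

*Proof.* Fix either concept, with transition matrix $A'$, and condition on $j$ consecutive tokens. Their hidden states and the following state form a Markov chain. Its kernels are proportional to $A'(h,h')\beta_i(h')$, where $\beta_i(h')$ is the likelihood of the remaining observed tokens starting from $h'$.

These kernels do not depend on earlier tokens. Every row dominates $c_5\beta_i/\sum_h\beta_i(h)$, so each kernel contracts total variation by a factor $1-c_5$. Two histories sharing their last $j$ tokens therefore give next-state laws whose entries differ by at most $(1-c_5)^j$.

These entries are at least $c_5$, so the next-token log probabilities differ by at most $(1-c_5)^j/c_5$. Adding the bounds for the two concepts proves convergence and the displayed inequality.

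Summing that inequality gives $|\mathbb E\ell(o_{1:t})-t\,\mathbb E\xi_1|\le2/c_5^2$ in the stationary model. By Lemma 4 with an empty prefix, changing the start law of the data to $\pi_0$ changes $\mathbb E\ell(o_{1:T})$ by at most $\Lambda_*$. ∎

For completeness, we verify (1) by the argument of Xie et al. As is implicit in their derivation, the start law is taken to be stationary.

**Lemma 6.** *If $\pi_\theta A_\theta=\pi_\theta$, then (1) holds with $C^{\rm delim}=\max\{0,\log\frac{c_2}{c_1c_3c_5}\}$.*

*Proof.* For $\bar h\in\mathcal D$, stationarity gives $A_\theta(\bar h,\cdot)\le\pi_\theta/c_3$. Given the preceding prompt, $O_i$ therefore has probability at most $p(O_i|\theta)/c_3$ under $\theta$. By (F), it has probability at least $c_5p(O_i|\theta^*)$ under $\theta^*$. The next delimiter has conditional probability at most $|\mathcal D|c_2$ under $\theta$ and at least $|\mathcal D|c_1$ under $\theta^*$. Multiply over $i$. ∎

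## D. Proofs for Section 4

### D.1. Proof of Theorem 3

Write $d=d(\theta)$. Since $d\le a\le\Lambda_*$, condition (4) and $Kc_5c_6\le1$ imply $\sigma^2K^2\le c_5^5/50$. In particular, $\sigma K\le1/4$.

Replacing $\pi_\theta$ and $\pi_{\theta^*}$ by the stationary laws preserves regularity and changes every $\ell(u)$ by at most $2a$. This affects neither $d$ nor the limit of $\tilde r_n$, so we make the replacement. Let $\pi$ be the stationary law of $A$, and put $N=T+1$. Let $P$ and $\tilde P$ be the laws of $N$ consecutive tokens of the stationary clean and noisy $\theta^*$-HMMs.

**Step 1: a random window.** Extend the blocks $(\tilde O_i,o^{\rm delim})$ to a two-sided independent sequence. The sums of $\xi_t$ over successive blocks are bounded, stationary and ergodic. The query contributes at most $Ta$ to the log ratio. By Lemma 5 and the ergodic theorem,

$$\tilde r_n(\theta)\to-N\tilde d\quad\text{almost surely},$$

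where $\tilde d$ is the mean of $\xi_t$ averaged over the $N$ positions of a block.

Shift the sequence by an independent offset that is uniform modulo $N$. The shifted process is stationary, and $\mathbb E\xi_t=\tilde d$ at every position. Let $R$ be the law of its tokens $1,\dots,N$. This window contains exactly one inserted delimiter, at a uniform position.

**Step 2: the boundary costs $O(1/N)$.** Realize $\tilde P$, with its hidden states, on positions $0,\dots,N+1$. Let $\mathcal G_t$ be generated by the states and tokens up to position $t$. Fix $\bar h\in\mathcal D$. For $1\le t\le N$, define

$$\varphi_t=\frac{\mathbf 1\{h_t=\bar h,\ o_t=o^{\rm delim}\}}{A(h_{t-1},\bar h)\,\tilde B(o^{\rm delim}|\bar h)}\cdot\frac{\pi_0(h_{t+1})}{A(\bar h,h_{t+1})}.$$

Put $g_1=1$, and $g_t=(\pi_0A^{N-t})(h_1)/\pi(h_1)$ for $t\ge2$.

Weighting by $\varphi_t$ forces a delimiter at position $t$ and restarts the chain from $\pi_0$. For $t\ge2$, the first position of the window is position $N-t+1$ of a demonstration, and $g_t$ gives its hidden state the correct law. Thus $R$ is the token marginal of the law with density

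$$\Psi=\frac1N\sum_{t=1}^Ng_t\varphi_t .$$

Lemma 2 gives $\tilde B(o^{\rm delim}|\bar h)\ge1/2$, so $0\le\varphi_t\le2/c_5^2$. Also $\mathbb E[\varphi_t|\mathcal G_{t-1}]=1$, and hence $\mathbb E\varphi_t^2\le2/c_5^2$. Since $\varphi_t$ is $\mathcal G_{t+1}$-measurable, $\varphi_s$ and $\varphi_t$ are uncorrelated whenever $|s-t|\ge2$.

The matrix $A$ contracts total variation by a factor $1-c_5$, and $\pi\ge c_5$. So $|g_t-1|\le(1-c_5)^{N-t}/c_5$, and these bounds sum to at most $1/c_5^2$. Therefore

$$\|\Psi-1\|_2\le\Big\|\frac1N\sum_t(\varphi_t-1)\Big\|_2+\frac1N\sum_t\|(g_t-1)\varphi_t\|_2\le\sqrt{\frac6{c_5^2N}}+\frac{\sqrt2}{c_5^3N}.$$

KL divergence is at most $\chi^2$ divergence and does not increase under marginalization. Using $c_5\le1/2$ and $N\ge3$, we get

$$D_{\rm KL}(R\|\tilde P)\le\frac{12}{c_5^2N}+\frac4{c_5^6N^2}\le\frac3{c_5^6N}.$$

Apply the change-of-measure inequality to $\log(\tilde P/P)$ with base law $\tilde P$, and then Lemma 3(b). This gives

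$$D_{\rm KL}(R\|P)\le2D_{\rm KL}(R\|\tilde P)+\log\sum_o\frac{\tilde P(o)^2}{P(o)}\le\frac6{c_5^6N}+N\nu=:\kappa'.\tag{10}$$

**Step 3: applying Lemma 1.** Put $j=\lfloor N/2\rfloor\ge N/3$ and $k=N-j\ge N/2$. Let

$$Q(o_{1:N})=P(o_{1:j})\,p(o_{j+1:N}|o_{1:j},\theta),\qquad X=\log\frac PQ=\ell(o_{j+1:N}|o_{1:j}).$$

The one-token log ratios are at most $a$. For $t\ge j$, Lemma 4 gives $\max V_t-\min V_t\le2a+2a/\rho$. For $t<j$, each value of $V_t$ is an average of values of $V_j$, so the same bound holds.

Lemma 1 thus applies with $\Lambda_0=\Lambda_*$. Take $\lambda=1/(2\Lambda_*)$, and apply the change-of-measure inequality to $-\lambda X$. With (10), this yields

$$\mathbb E_RX\ge\tfrac12\mathbb E_PX-2\Lambda_*\kappa'.$$

By Lemma 5, both $|\mathbb E_RX-k\tilde d|$ and $|\mathbb E_PX-kd|$ are at most

$$\frac{2(1-c_5)^j}{c_5^2}\le\frac2{e\,c_5^3\,j}\le\frac{7}{3c_5^3N}.$$

Dividing by $k$, and using $c_5\le1/2$ and $\Lambda_*\ge1$, we obtain

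$$\tilde d\ge\frac d2-\frac7{c_5^3N^2}-\frac{24\Lambda_*}{c_5^6N^2}-4\Lambda_*\nu\ \ge\ \frac d2-\frac{25\Lambda_*}{c_5^6}\left(\frac{\sigma^2K}{c_6}+\frac1{T^2}\right).$$

The right side is positive by (4). ∎

### D.2. Proof of Theorem 4

Write $q=c_6$. The vocabulary contains the delimiter, one common token and $K-2$ rare tokens. There are three states.

- The first always emits the delimiter.
- The second always emits the common token.
- The third emits each rare token with probability $q$, and otherwise emits the common token.

Each concept is specified by one probability vector, used as its start law and as every row of its transition matrix. Tokens are then independent under each concept. Take $\theta^*=\pi_0=(\frac13,\frac13,\frac13)$. The competitors below have entries at least $1/6$, so they are regular and Assumptions 1–4 hold.

Let $\tilde p$ be the probability that a noisy token is the delimiter. By (8) and $K\ge3$,

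$$|\tilde p-\tfrac13|\le1.2\sigma K.\tag{11}$$

We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

**A competitor favored by the noise.** Let $\sigma>0$ and $x=\sigma/q\le1/20$. Then $\sigma K\le x/8$ and $\sigma\le1/480$. A given rare token has clean probability $q/3$. By (8), noise multiplies this probability by at most $1+9x$. By (9), it multiplies it by at least

$$\frac{1+0.79x}{1+0.05x}-3\sigma x\ge1+0.7x .$$

Among non-delimiter tokens, the clean fraction of rare tokens is $\alpha=(K-2)q/2$. Write the noisy fraction as $\tilde\alpha=(1+z)\alpha$. By (11),

$$\frac{1+0.7x}{1+0.225x}\le1+z\le\frac{1+9x}{1-0.225x},$$

so $0.4x\le z\le1/2$.

Take $\theta_1=(\frac13,\frac{1-z}3,\frac{1+z}3)$. It has the same delimiter probability as $\theta^*$, and its rare fraction is exactly $\tilde\alpha$. By the strong law of large numbers,

$$\tilde r_n(\theta_1)\to T(1-\tilde p)\,\mathrm{kl}(\tilde\alpha\|\alpha)>0 .$$

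Its clean divergence satisfies

$$d(\theta_1)=\frac23\int_\alpha^{\tilde\alpha}\frac{y-\alpha}{y(1-y)}\,dy\ge\frac{\alpha z^2}{3(1+z)}\ge\frac{Kqz^2}{27}\ge\frac{\sigma^2K}{170\,q}.$$

For this competitor, $C^{\rm delim}=0$ is valid and $\Delta=Td(\theta_1)$. So the example also shows that a term of order $\kappa$ is necessary in (2).

**A competitor favored by the boundaries.** Suppose $\sigma K\le1/(4T)$. The limiting frequency of delimiters in the prompt is $f=(T\tilde p+1)/(T+1)$. By (11),

$$\frac1{3(T+1)}\le f-\frac13\le\frac1{T+1}.$$

Take $\theta_2=(f,\frac{1-f}2,\frac{1-f}2)$. Conditionally on a non-delimiter token, it agrees with $\theta^*$. Hence, almost surely,

$$\tilde r_n(\theta_2)\to(T+1)\,\mathrm{kl}(f\|\tfrac13)>0.$$

Pinsker's inequality and $T\ge2$ give

$$d(\theta_2)=\mathrm{kl}(\tfrac13\|f)\ge\frac2{9(T+1)^2}\ge\frac1{11T^2}.$$

**Combining the two.** If $\sigma=0$, choose $\theta_2$. If $0<\sigma K\le1/(4T)$, choose the competitor with the larger divergence, which is at least $(\sigma^2K/q+T^{-2})/181$. Otherwise, $T^{-2}<16\sigma^2K^2\le2\sigma^2K/q$, so $d(\theta_1)\ge(\sigma^2K/q+T^{-2})/510$. ∎
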